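# Inertial viscosity-type forward-backward splitting beyond contractions for variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial viscosity forward-backward algorithm of Filali et al. for a common solution of a variational inclusion and a fixed point problem in a Hilbert space. Under standard conditions on the viscosity weights $\psi_k$ and a step-size condition that cannot be omitted, we prove strong convergence without assuming that the viscosity mapping $Q$ is a contraction. It is enough that $Q$ be Lipschitz and that its mean gain along orbits of isometries be less than one. This gain also accounts for inertial parameters up to $c\psi_k$ used without a safeguard. For affine $Q$ we compute the gain and show that, in finite dimensions, the condition is necessary and sufficient for convergence to a unique selected solution on all problems. In dimension at least two we obtain two sharp constants. First, convergence holds for all $\theta$-contractions exactly when $\theta+9c/8<1$. Second, the theorem covers mappings with any Lipschitz constant below $2$, while a continuous $Q$ for which the conclusion holds for every $Q+b$, with $b$ constant, must be $2$-Lipschitz.

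**Keywords:** Hilbert space; viscosity approximation; inertial method; variational inclusion; fixed point; numerical radius

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 47A12

## 1. Introduction

In what follows, $\mathbb H\neq\{0\}$ is a real Hilbert space and $w_k\to w$ means convergence in norm. We write $P_C$ and $N_C$ for the projection and the normal cone of a nonempty closed convex set $C$, and $t_+=\max\{t,0\}$.

Let $S:\mathbb H\to\mathbb H$ be nonexpansive with fixed point set $\Omega\ne\emptyset$. A standard way to select a point of $\Omega$ is the viscosity iteration of Moudafi [10],

$$w_{k+1}=\psi_kQ(w_k)+(1-\psi_k)Sw_k. \tag{1.1}$$

For constant $Q$ it is Halpern's iteration [6, 16]. For a contraction $Q$ and suitable weights, it converges strongly to the solution of $w=P_\Omega Q(w)$ [10, 17]. Suzuki [13] extended this result to Meir–Keeler contractions, and nonexpansive $Q$ have been studied under additional hypotheses [11]. In all these works the Lipschitz constant of $Q$ is at most one.

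Yamada's hybrid steepest descent method [18] allows any Lipschitz, strongly monotone selection operator $M$. It is a different iteration, since $M$ is evaluated at $Sw_k$. Marino and Xu [9] and Tian [15] combined the two methods:

$$w_{k+1}=\psi_kQ(w_k)+(I-\psi_kM)Sw_k. \tag{1.2}$$

Their hypotheses keep the Lipschitz constant of $Q$ below the modulus of strong monotonicity of $M$. Strong monotonicity of $I-Q$ alone does not suffice for (1.1), as $Q=S=-I$ shows.

The second problem we consider is the variational inclusion $0\in(B+G)w$, where $B$ is $\kappa$-inverse strongly monotone and $G$ is maximal monotone. Its solution set $\Phi$ is the fixed point set of the forward-backward mapping [8]

$$T_\mu=(I+\mu G)^{-1}(I-\mu B),\qquad \mu>0.$$

Thong and Vinh [14] combined $T_\mu$ with (1.1) and with the inertial term of Alvarez and Attouch [1] to find a point of $F=\Phi\cap\Omega$. Filali et al. [5] then proposed the following scheme.

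**Algorithm 1.1.** (Algorithm 3.1 of [5]) Given $w_0,w_1$, compute for $k\geq1$

$$u_k=\psi_kQ(w_k)+(1-\psi_k)[Sw_k+\sigma_k(w_k-w_{k-1})],\qquad v_k=T_{\mu_k}u_k,\qquad w_{k+1}=T_{\mu_k}v_k. \tag{1.3}$$

Their main result, [5, Theorem 3.1], asserts strong convergence to the solution of $w=P_FQ(w)$. It assumes that $Q$ is a contraction, that $0<\mu<\mu_k<2\kappa$, and that $\{\psi_k\}$ is a nonsummable null sequence of bounded variation. It also imposes the safeguard $\sigma_k\|w_k-w_{k-1}\|\le\tau_k$, with $\{\tau_k\}$ both summable and $o(\psi_k)$.

We ask which mappings $Q$, and how much unsafeguarded inertia, this algorithm can tolerate. We allow the safeguard to be exceeded by $c\psi_k$ and introduce a quantity $\nu_r(Q,c)$, which we call the orbit gain. Under assumptions $(A_1)$–$(A_4)$ of Section 3, we prove the following.

1. Scheme (1.3) converges strongly if $Q$ is Lipschitz and $\nu_r(Q,c)<1$ for every $r>0$ (Theorem 3.1). For $c=0$ this covers contractions, Meir–Keeler contractions, and mappings that are not nonexpansive. Theorem 3.2 gives the corresponding extension of (1.2).
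2. For affine $Q$, the orbit gain is an explicit quantity of numerical radius type. The conclusion fails on some problem if the gain exceeds one and, in finite dimensions, also if it equals one (Theorem 3.3).
3. If $\dim\mathbb H\ge2$, the conclusion holds for all $\theta$-contractions exactly when $\theta+9c/8<1$ (Corollary 3.1).
4. If $Q$ is continuous and the conclusion holds for every $Q+b$, $b\in\mathbb H$, then $Q$ is $2$-Lipschitz (Theorem 3.4(a)). If $\dim\mathbb H\geq 2$, every Lipschitz constant below $2$ occurs.
5. In finite dimensions, the threshold one is sharp for every Lipschitz $Q$, provided that $Q$ may be shifted by a constant and $S$ may be replaced by approximations that fix the selected solution (Theorem 3.4(b)).

To our knowledge, the first result is new even for (1.1).

We need one hypothesis that is absent from [5], namely $\psi_k=o(2\kappa-\mu_k)$. Example 5.1 shows that [5, Theorem 3.1] is false as printed without some such margin. At the other end we allow $\mu_k\to0$ if $\psi_k=o(\mu_k^2)$. That scale was identified by Sulaver [12] for a resolvent followed by a strongly quasi-nonexpansive mapping.

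The proof uses three classical ideas. The first is averaging over a fast motion. The second is that nonexpansive dynamics become isometric in the limit, as in Dafermos and Slemrod [4]. The third is Baillon's estimate for ergodic means [2].

## 2. Preliminaries

Recall that $B$ is $\kappa$-inverse strongly monotone ($\kappa$-ism) if $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$ for all $x,y$. A mapping $M$ is $\gamma$-strongly monotone if $\langle Mx-My,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$. Here $\kappa,\gamma>0$.

**Lemma 2.1.** [3, 7]

(a) *The fixed point set of a nonexpansive $U:\mathbb H\to\mathbb H$ is closed and convex. If $y_k$ converges weakly to $y$ and $y_k-Uy_k\to0$, then $Uy=y$.*

(b) *Let $C$ be closed and convex, let $y_0\in C$, and let $E:\mathbb H\to\mathbb H$ be continuous and strictly monotone. Suppose that $\langle Ex-Ey_0,x-y_0\rangle/\|x-y_0\|\to\infty$ as $\|x\|\to\infty$. Then exactly one $x\in C$ satisfies $\langle Ex,y-x\rangle\ge0$ for all $y\in C$.*

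The next estimates are standard, and we include the short proof.

**Lemma 2.2.** *Let $B$ be $\kappa$-ism, let $G$ be maximal monotone, and let $0<\mu<2\kappa$. Then*

$$\|T_\mu x-T_\mu y\|^2\le\|x-y\|^2-\Big(1-\frac{\mu}{2\kappa}\Big)\|(x-T_\mu x)-(y-T_\mu y)\|^2,$$

$$\|x-T_\kappa x\|\le\frac{3\kappa}{\mu}\|x-T_\mu x\|.$$

*Proof.* Put $d=x-y$, $e=d-(T_\mu x-T_\mu y)$ and $b=Bx-By$. Monotonicity of $G$ gives $\langle e-\mu b,d-e\rangle\ge0$. Hence

$$\|d\|^2-\|d-e\|^2\ge\|e\|^2+2\mu\kappa\|b\|^2-2\mu\|b\|\|e\|\ge\Big(1-\frac\mu{2\kappa}\Big)\|e\|^2.$$

Next, $(x-T_\mu x)/\mu-Bx\in G(T_\mu x)$, so

$$T_\mu x=(I+\kappa G)^{-1}\Big(T_\mu x+\frac\kappa\mu(x-T_\mu x)-\kappa Bx\Big).$$

The resolvent is nonexpansive, and therefore $\|T_\mu x-T_\kappa x\|\le|1-\kappa/\mu|\,\|x-T_\mu x\|$. The second estimate follows because $\mu+|\mu-\kappa|\le3\kappa$. □

**Definition 2.1.** A *stationary chain of length $n\geq1$* is a tuple $d=(d_0,\dots,d_{n+1})$ of unit vectors such that

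$$\langle d_{j+1},d_{l+1}\rangle=\langle d_j,d_l\rangle\qquad(0\le j,l\le n).$$

Equivalently, $d_j=U^jd_0$ for an orthogonal transformation $U$ of the span of these vectors.

**Definition 2.2.** Let $Q:\mathbb H\to\mathbb H$ be Lipschitz and let $c\ge0$. For $p\in\mathbb H$, $R>0$ and any tuple $d=(d_0,\dots,d_{n+1})$, put

$$g_{p,R}(d)=\frac1n\sum_{j=1}^n\left[\frac{\langle Q(p+Rd_j)-Q(p),d_{j+1}\rangle}{R}+c\,\langle d_j-d_{j-1},d_{j+1}\rangle_+\right]. \tag{2.1}$$

For $r>0$, let $\nu_{r,n}$ be the supremum of $g_{p,R}(d)$ over $p\in\mathbb H$, $R\ge r$ and stationary chains $d$ of length $n$. The *orbit gain* is

$$\nu_r(Q,c)=\inf_{n\ge1}\nu_{r,n}.$$

**Remark 2.1.** (a) Constant chains show that $\langle Qx-Qy,x-y\rangle\le\nu_r(Q,c)\|x-y\|^2$ whenever $\|x-y\|\ge r$.

(b) If $\|Qx-Qy\|\le\theta\|x-y\|$ whenever $\|x-y\|\ge r$, then $\nu_r(Q,0)\le\theta$.

(c) In a stationary chain,

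$$0\le\|d_{j-1}-\tfrac12d_j+d_{j+1}\|^2=\tfrac94-2\langle d_j-d_{j-1},d_{j+1}\rangle.$$

Hence $\nu_r(Q,c)\le\nu_r(Q,0)+9c/8$.

Although it is defined through isometries, the orbit gain controls long approximate orbits of nonexpansive mappings that stay near a sphere.

**Lemma 2.3.** *Let $Q$ be $L$-Lipschitz, $c\geq0$ and $r,\varepsilon>0$. There is $n_0$ such that every $n\ge n_0$ admits an $\eta>0$ with the following property. If $x=(x_0,\dots,x_{n+1})$ satisfies*

$$\big|\|x_j\|-1\big|\le\eta\quad(0\le j\le n+1),\qquad \langle x_{j+1},x_{l+1}\rangle\ge\langle x_j,x_l\rangle-\eta\quad(0\le j,l\le n),$$

*then $g_{p,R}(x)\le\nu_r(Q,c)+\varepsilon$ for all $p\in\mathbb H$ and $R\ge r$.*

*Proof.* Consider tuples whose entries have norm at most $2$, with the maximum distance. Each summand of (2.1) is bounded in absolute value by some $K\ge1$ and is $K$-Lipschitz, where $K$ depends only on $L$ and $c$. Fix $\ell$ with $\nu_{r,\ell}\le\nu_r(Q,c)+\varepsilon/3$.

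For $\eta_0\in(0,1)$, call $(y_0,\dots,y_{\ell+1})$ *good* if all the numbers $|\|y_j\|-1|$ and $|\langle y_{j+1},y_{l+1}\rangle-\langle y_j,y_l\rangle|$ are at most $\eta_0$. Every such tuple lies in a subspace isometric to $\mathbb R^N$, where $N=\min\{\ell+2,\dim\mathbb H\}$. By compactness in $\mathbb R^N$, we can fix $\eta_0$ so that every good tuple is within $\varepsilon/(3K)$ of a stationary chain. Every good tuple then has gain at most $\nu_r(Q,c)+2\varepsilon/3$.

Take $\eta=\min\{\eta_0,1/(n+1)\}$. For a fixed lag $0\le h\le\ell$, the increments

$$\langle x_{j+1},x_{j+h+1}\rangle-\langle x_j,x_{j+h}\rangle,\qquad 0\le j\le n-h,$$

are at least $-\eta$, and their telescoping sum is at most $8$. So at most $9/\eta_0$ of them exceed $\eta_0$.

Now consider the windows $(x_{a\ell},\dots,x_{a\ell+\ell+1})$, $0\le a<\lfloor n/\ell\rfloor$. Each increment occurs in at most two windows. Hence at most $18(\ell+1)/\eta_0$ windows are not good. The number of summands of (2.1) not accounted for by good windows is therefore bounded independently of $n$. The assertion follows for all large $n$. □

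## 3. Main contribution

Call a nonnegative sequence $\{t_k\}$ *negligible* if $t_k\le\epsilon_k\psi_k+s_k$ for nonnegative sequences with $\epsilon_k\to0$ and $\sum s_k<\infty$. We use the following assumptions.

$(\mathbf A_1)$ $B:\mathbb H\to\mathbb H$ is $\kappa$-ism and $G:\mathbb H\to2^{\mathbb H}$ is maximal monotone.

$(\mathbf A_2)$ $S:\mathbb H\to\mathbb H$ is nonexpansive and $F=\Phi\cap\Omega\ne\emptyset$.

$(\mathbf A_3)$ $\psi_k\in(0,1)$, $\psi_k\to0$ and $\sum\psi_k=\infty$. The sequences $\{|\psi_{k+1}-\psi_k|\}$ and $\{\tau_k\}$ are negligible.

$(\mathbf A_4)$ $0<\mu_k<2\kappa$ and $\psi_k/\omega_k\to0$, where $\omega_k=\mu_k^2(2\kappa-\mu_k)$.

**Algorithm 3.1.** Fix $c\ge0$ and $w_0,w_1\in\mathbb H$. For $k\ge1$, choose any $\sigma_k\ge0$ with

$$(\sigma_k-c\psi_k)\|w_k-w_{k-1}\|\le\tau_k, \tag{3.1}$$

and compute $u_k,v_k,w_{k+1}$ by (1.3).

**Remark 3.1.** For $c=0$, rule (3.1) allows every choice permitted in [5]. For $c>0$ it also allows any $\sigma_k\in[0,c\psi_k]$, whatever the iterates are. Either of the two conditions imposed on $\tau_k$ in [5] makes that sequence negligible. The condition on the weights combines the usual ones from [16, 17]. Assumption $(A_4)$ holds whenever the steps stay in a compact subset of $(0,2\kappa)$.

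**Theorem 3.1.** *Assume $(A_1)$–$(A_4)$. Let $Q$ be Lipschitz with $\nu_r(Q,c)<1$ for every $r>0$. Then the equation $w=P_FQ(w)$ has a unique solution $\tilde o$, and every sequence generated by Algorithm 3.1 converges strongly to $\tilde o$.*

We prove this in a form that also contains (1.2) and permits approximations of $S$.

**Algorithm 3.2.** Proceed as in Algorithm 3.1, but with

$$u_k=\psi_kQ(w_k)+(I-\psi_kM)S_kw_k+(1-\psi_k)\sigma_k(w_k-w_{k-1}).$$

**Theorem 3.2.** *Assume $(A_1)$–$(A_4)$. Let $Q$ and $M$ be Lipschitz, let $M$ be $\gamma$-strongly monotone, and suppose that $\nu_r(Q,c)<\gamma$ for every $r>0$. Then there is a unique $\tilde o\in F$ with*

$$\langle Q(\tilde o)-M(\tilde o),y-\tilde o\rangle\le0\qquad(y\in F). \tag{3.2}$$

*If the mappings $S_k$ are nonexpansive and*

$$S_k\tilde o=\tilde o,\qquad \sup_{x\in\mathbb H}\frac{\|S_kx-Sx\|}{1+\|x\|}\to0, \tag{3.3}$$

*then every sequence generated by Algorithm 3.2 converges strongly to $\tilde o$.*

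Theorem 3.1 is the case $M=I$, $S_k=S$.

*Proof.* By Remark 2.1(a), $M-Q$ satisfies the hypotheses of Lemma 2.1(b). This gives the existence and uniqueness of $\tilde o$. Translate the space so that $\tilde o=0$. Let $L$ be a Lipschitz constant of $Q$, and put $f=Q(0)-M(0)$ and $T=T_\kappa$. Thus $\langle f,y\rangle\le0$ on $F$.

**Step 1: One iteration.** Put $c_k=(1-\psi_k)\min\{\sigma_k/\psi_k,c\}\in[0,c]$. By (3.1),

$$u_k=S_kw_k+\psi_kh_k+a_k,\qquad h_k=Q(w_k)-M(S_kw_k)+c_k(w_k-w_{k-1}),\qquad\|a_k\|\le\tau_k. \tag{3.4}$$

With $\Delta_k=\|u_k-v_k\|/\mu_k$, Lemma 2.2 gives

$$\|w_{k+1}\|^2+\frac{\omega_k}{2\kappa}\Delta_k^2\le\|u_k\|^2,\qquad\|w_{k+1}-u_k\|\le4\kappa\Delta_k,\qquad\|u_k-Tu_k\|\le3\kappa\Delta_k. \tag{3.5}$$

Let $R_k=\max\{\|w_k\|,\|w_{k-1}\|/2\}$. Since $\|S_kw_k\|\le\|w_k\|$, we have $\|h_k\|=O(1+R_k)$. Hence there is a sequence $\alpha_k\to0$ such that

$$\|w_{k+1}\|\le\|w_k\|+\alpha_k(1+R_k),\qquad R_{k+1}\le R_k+\alpha_k(1+R_k). \tag{3.6}$$

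We do not yet know that $\{w_k\}$ is bounded.

**Step 2: A block of iterations.** Fix $r>0$ and put

$$\delta=\gamma-\max\{\nu_r(Q,c),0\}>0,\qquad\varepsilon=\delta/8,\qquad R^*=\max\{r,\|f\|/\varepsilon\}.$$

There is $\eta_1>0$ such that

$$\|y\|\le2R^*,\quad\|y-Sy\|\le\eta_1,\quad\|y-Ty\|\le\eta_1\quad\Longrightarrow\quad\langle f,y\rangle\le\varepsilon r^2. \tag{3.7}$$

Otherwise weak compactness and Lemma 2.1(a) would give $y\in F$ with $\langle f,y\rangle\ge\varepsilon r^2$.

Take $n_0$ from Lemma 2.3, and fix $n>n_0$ with $(L+3c)/n\le\varepsilon$ and $2R^*/\sqrt n<\eta_1$. In this step, sums over $k$ run from $m$ to $m+n-1$. Define

$$\Psi_m=\sum_k\psi_k,\qquad\zeta_m=\sum_k\big(\tau_k+\psi_k^2+|\psi_{k+1}-\psi_k|\big).$$

We claim that there are $C$ and $m_0$ such that

$$m\ge m_0,\quad R_m\ge r\quad\Longrightarrow\quad R_{m+n}^2\le(1-\delta\Psi_m+C\zeta_m)R_m^2. \tag{3.8}$$

Suppose not. Then for every integer $i$ there is $m=m(i)\ge i$ with $R:=R_m\ge r$ and

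$$R_{m+n}^2>(1-\delta\Psi_m+i\zeta_m)R^2. \tag{3.9}$$

The symbols $o$ and $O$ now refer to $i\to\infty$, with $r$ and $n$ fixed. Put $x_j=w_{m+j}/R$ for $-1\le j\le n$.

By (3.6), $R_k\le(1+o(1))R$ for $m\le k\le m+n$. Since $\Psi_m\to0$, inequality (3.9) forces $R_{m+n}=\|w_{m+n}\|$ for large $i$. The first estimate in (3.6) then yields

$$\|x_j\|\to1\quad(0\le j\le n),\qquad\text{while}\quad\|x_{-1}\|\le2. \tag{3.10}$$

On the block, $\|h_k\|=O(R)$ because $R\ge r$. Expanding (3.4) gives

$$\|u_k\|^2\le\|w_k\|^2+2\psi_k\langle h_k,S_kw_k\rangle+O\big((\psi_k^2+\tau_k)R^2\big).$$

Combine this with (3.5), sum over the block, and use (3.9). The result is

$$(i-O(1))\zeta_m+\sum_k\frac{\omega_k\Delta_k^2}{2\kappa R^2}\le\delta\Psi_m+\frac2{R^2}\sum_k\psi_k\langle h_k,S_kw_k\rangle=O(\Psi_m). \tag{3.11}$$

It follows that $\zeta_m=o(\Psi_m)$, so $\psi_k=(1+o(1))\Psi_m/n$ throughout the block. Then (3.11) and $(A_4)$ give $\Delta_k^2/R^2=O(\psi_k/\omega_k)\to0$. By (3.3)–(3.5),

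$$\|w_{k+1}-S_kw_k\|+\|w_{k+1}-Sw_k\|+\|w_{k+1}-Tw_{k+1}\|=o(R). \tag{3.12}$$

The left side of (3.11) is eventually nonnegative. Dividing by $\Psi_m$, we obtain

$$0\le\delta+\frac2{nR^2}\sum_k\langle h_k,w_{k+1}\rangle+o(1). \tag{3.13}$$

We estimate this sum by splitting $h_k$ into three parts:

$$h_k=-[M(S_kw_k)-M(0)]+[Q(w_k)-Q(0)+c_k(w_k-w_{k-1})]+f.$$

*First part.* Strong monotonicity and Lipschitz continuity of $M$, with (3.10) and (3.12), give

$$-R^{-2}\langle M(S_kw_k)-M(0),w_{k+1}\rangle\le-\gamma+o(1).$$

*Second part.* Since $S$ is nonexpansive, (3.12) implies $\|x_{j+1}-x_{l+1}\|\le\|x_j-x_l\|+o(1)$ for $0\le j,l<n$. By (3.10), Lemma 2.3 applies to $(x_0,\dots,x_n)$ for large $i$. The term $k=m$, which that lemma does not cover, is at most $(L+3c+o(1))R^2$. So the contribution of this part to $(nR^2)^{-1}\sum_k\langle h_k,w_{k+1}\rangle$ is at most

$$\frac{n-1}n\,g_{0,R}(x_0,\dots,x_n)+\frac{L+3c}n+o(1)\le\gamma-\delta+2\varepsilon+o(1).$$

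*Third part.* Its contribution is $\langle f,\bar w\rangle/R^2$, where $\bar w=n^{-1}\sum_kw_{k+1}$. If $R\ge R^*$, this is at most $\varepsilon+o(1)$ by (3.10). If $R<R^*$, then (3.12) gives

$$\|w_{k+1}-S\bar w\|^2\le\|w_k-\bar w\|^2+o(1),\qquad\|w_{k+1}-T\bar w\|^2\le\|w_{k+1}-\bar w\|^2+o(1).$$

Sum over $k$ and use the identity $\sum_k\|w_{k+1}-y\|^2=\sum_k\|w_{k+1}-\bar w\|^2+n\|\bar w-y\|^2$. We get

$$\|\bar w-S\bar w\|^2\le\frac{4(R^*)^2}n+o(1),\qquad\|\bar w-T\bar w\|\to0.$$

By (3.7), the contribution is at most $\varepsilon$ for large $i$.

The three contributions add up to at most $-\delta+3\varepsilon+o(1)=-5\delta/8+o(1)$. Then (3.13) reads $0\le-\delta/4+o(1)$, a contradiction. This proves (3.8).

**Step 3: Convergence.** Let $m_j=m_0+jn$. By $(A_3)$ there is a summable sequence $s_j\ge0$ such that $C\zeta_{m_j}\le\delta\Psi_{m_j}/2+s_j$ for large $j$. For these $j$,

$$R_{m_j}\ge r\quad\Longrightarrow\quad R_{m_{j+1}}^2\le R_{m_j}^2\exp(-\delta\Psi_{m_j}/2+s_j).$$

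Since $\sum_j\Psi_{m_j}=\infty$, we have $R_{m_j}<r$ infinitely often.

If $j$ is large and $R_{m_j}<r$, then $R_{m_{j+1}}\le2r$ by (3.6). Until the subsequence next falls below $r$, it remains at most $2r\exp(\frac12\sum_{l>j}s_l)\le3r$. Thus $R_{m_j}\le3r$ for all large $j$.

Applying (3.6) within the blocks gives $\limsup_k\|w_k\|\le3r$. Since $r>0$ was arbitrary, $w_k\to0=\tilde o$. □

We turn to necessity. Call the pair $(Q,c)$ *admissible* if the conclusion of Theorem 3.1, including uniqueness, holds for all data satisfying $(A_1)$–$(A_4)$.

The counterexamples in this section use $B=0$, $G=N_C$, $\kappa=\mu_k=1$, $\tau_k=0$ and $\psi_k=1/(k+k_0)$ with $k_0$ large. For these data $\Phi=C$ and $w_{k+1}=P_Cu_k$.

Let $A$ be a bounded linear operator and let $e,e'$ be orthonormal. Identify $V=\operatorname{span}\{e,e'\}$ with $\mathbb C$ by $e=1$, $e'=\mathrm i$. For $y\in V$ we have $P_VAy=\lambda y+\beta\bar y$ with some $\beta\in\mathbb C$, where

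$$\lambda=\lambda_{e,e'}=\tfrac12\big(\langle Ae,e\rangle+\langle Ae',e'\rangle\big)+\tfrac{\mathrm i}2\big(\langle Ae,e'\rangle-\langle Ae',e\rangle\big).$$

Let $W_c(A)$ be the set of all numbers of the two forms

$$|\langle Ae,e\rangle|\qquad\text{and}\qquad\operatorname{Re}(\bar z\lambda_{e,e'})+c\,\big(\operatorname{Re}(z-z^2)\big)_+. \tag{3.14}$$

In the first form $e$ is a unit vector. In the second, $e,e'$ are orthonormal and $|z|=1$.

**Theorem 3.3.** *Let $Q(x)=Ax+b$ with $A$ bounded and linear, and let $c\geq0$. Then $\nu_r(Q,c)=\sup W_c(A)$ for every $r>0$. The pair $(Q,c)$ is admissible if $\sup W_c(A)<1$. It is not admissible if $W_c(A)$ contains a number at least $1$. In particular, if $\dim\mathbb H<\infty$, the pair is admissible if and only if $\max W_c(A)<1$.*

*Proof.* Write $N=\sup W_c(A)$.

**Step 1: The formula.** The chains $d_j=e$ and $d_j=(-1)^je$ have gains $\langle Ae,e\rangle$ and $-\langle Ae,e\rangle$. The gain of $d_j=z^jy$, averaged over the unit vectors $y\in V$, is the second number in (3.14). Hence $\nu_{r,n}\ge N$ for every $n$.

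Conversely, let $d$ be a stationary chain of length $n\geq 2$, and put $\rho_h=\langle d_0,d_h\rangle$. Let $c'=c$ if $\rho_1>\rho_2$, and $c'=0$ otherwise. In the complexification of $\mathbb H$, with the inner product linear in its first argument, define

$$v(z)=n^{-1/2}\sum_{j=1}^n\bar z^jd_j,\qquad\Theta(z,v)=\operatorname{Re}\big(\bar z\langle Av,v\rangle\big)+c'\operatorname{Re}(z-z^2)\|v\|^2.$$

Integration against normalized arc length on the unit circle gives

$$\int\|v(z)\|^2=1,\qquad g_{p,R}(d)=\int\Theta(z,v(z))+O(1/n),$$

uniformly in $d$.

After multiplication by a unimodular scalar, any vector $v$ has the form $se-\mathrm ite'$, with $e,e'$ orthonormal and $s\ge t\ge0$. If $t=0$, the vector $e'$ is not needed. Then $|\langle v,\bar v\rangle|=s^2-t^2$ and

$$\langle Av,v\rangle=(s^2-t^2)\langle Ae,e\rangle+2t^2\lambda_{e,e'}+2\mathrm it(s-t)\operatorname{Im}\lambda_{e,e'}.$$

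Since $2t(s-t)\le s^2-t^2$ and $\operatorname{Re}(z-z^2)\le2|\operatorname{Im}z|$, it follows that

$$\Theta(z,v)\le N\|v\|^2+(\|A\|+2c)\,|\operatorname{Im}z|\,|\langle v,\bar v\rangle|.$$

By stationarity,

$$(1-\bar z^2)\big\langle v(z),\overline{v(z)}\big\rangle=\frac1n\sum_{|h|<n}\rho_{|h|}\big(\bar z^{|h|+2}-\bar z^{2n-|h|+2}\big).$$

The right side has at most $2n$ nonzero coefficients, each of modulus at most $2/n$. So its $L^2$ norm is at most $\sqrt{8/n}$. As $|1-\bar z^2|=2|\operatorname{Im}z|$, we obtain $\nu_{r,n}\le N+O(n^{-1/2})$. This proves the formula, and Theorem 3.1 gives admissibility when $N<1$.

**Step 2: Failure on a line.** For the data used below, the recursion is affine. It therefore suffices to find two generated sequences whose difference $y_k$ does not tend to zero.

Suppose that $|h|\ge1$, where $h=\langle Ae,e\rangle$. Take $C=\mathbb Re$, $S=(\operatorname{sgn}h)P_C$, $\sigma_k=0$, and distinct starting points in $C$. Then $|y_{k+1}|=(1-\psi_k+\psi_k|h|)|y_k|\ge|y_k|$.

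**Step 3: Failure in a plane.** Suppose that the second number in (3.14) is at least $1$. If $z=\pm1$, Step 2 applies to $e$ or to $e'$. So let $z^2\ne1$, and choose $c'\in\{0,c\}$ with

$$\chi:=\operatorname{Re}(\bar z\lambda)+c'\operatorname{Re}(z-z^2)-1\ge0.$$

Take $C=V$, $S=zP_V$, $\sigma_k=c'\psi_k$, $y_0=1$ and $y_1=z$. With $t_k=y_{k+1}/y_k$ and $\xi_k=\bar y_k/y_k$, the recursion becomes

$$t_k=z+\psi_k\big[\lambda+\beta\xi_k-z+(1-\psi_k)c'(1-1/t_{k-1})\big].$$

If $k_0$ is large, induction gives $|t_k-z|\le1/2$. Hence $y_k\ne0$ and $t_k=z+O(\psi_k)$. Consequently,

$$\log|t_k|=\chi\psi_k+\psi_k\operatorname{Re}(\bar z\beta\xi_k)+O(\psi_k^2).$$

Moreover $\xi_{k+1}=\bar z^2\xi_k+O(\psi_k)$, so

$$(1-\bar z^2)\psi_k\xi_k=\psi_k\xi_k-\psi_{k+1}\xi_{k+1}+O(\psi_k^2).$$

Thus $\sum\psi_k\xi_k$ converges. The partial sums of $\sum\log|t_k|$ are therefore bounded below, and $y_k\not\to0$.

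Finally, $W_c(A)$ is compact when $\dim\mathbb H<\infty$, which gives the last assertion. □

For nonlinear mappings we have two converse statements.

**Theorem 3.4.**

(a) *Let $Q$ be continuous, and suppose that $(Q+b,0)$ is admissible for every $b\in\mathbb H$. Then $Q$ is $2$-Lipschitz.*

(b) *Let $\dim\mathbb H<\infty$, and let $Q$ be Lipschitz with $\nu_r(Q,c)>1$ for some $r>0$. Then the conclusion of Theorem 3.2 with $M=I$ fails for some $Q+b$. More precisely, for that mapping there are data satisfying $(A_1)$–$(A_4)$, a solution $\tilde o\in F$ of (3.2), affine nonexpansive $S_k$ satisfying (3.3), and a sequence generated by Algorithm 3.2 that does not converge to $\tilde o$.*

*Proof.* (a) We take $\sigma_k=0$ throughout.

*Segments.* Let $x\ne y$, and let $C$ be the segment joining them.

If $\langle Qx-Qy,x-y\rangle\ge\|x-y\|^2$, take $S=I$ and $b=y-Qy$. Both $x$ and $y$ are then fixed points of $P_C(Q+b)$, contrary to uniqueness.

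If $\langle Qx-Qy,x-y\rangle\le-\|x-y\|^2$, take $Sw=x+y-w$ and $b=x-Qy$. The iterates starting at $y$ then alternate between $y$ and $x$.

We conclude that

$$|\langle Qx-Qy,x-y\rangle|\le\|x-y\|^2. \tag{3.15}$$

This settles the case $\dim\mathbb H=1$.

*Circles.* Fix $p\in\mathbb H$ and a plane $V\cong\mathbb C$, and put $q(w)=P_V(Q(p+w)-p)$ for $w\in V$. We claim that for every $s>0$,

$$|\lambda(s)|\le1,\qquad\text{where}\quad\lambda(s)=\frac1{2\pi s}\int_0^{2\pi}e^{-\mathrm it}q(se^{\mathrm it})\,dt. \tag{3.16}$$

Otherwise, choose a unimodular $z$ that is not a root of unity and satisfies $\operatorname{Re}(\bar z\lambda(s))>1$. The function $\varphi(w)=\operatorname{Re}[(q(w)-zw)\overline{zw}]$ has positive mean on $|w|=s$. Averages of a continuous function along an irrational rotation converge uniformly to its mean. So there are $n$ and $\eta,\delta>0$ with

$$\sum_{j=0}^{n-1}\varphi(z^jw)\ge\delta\qquad(s\le|w|\le s+\eta).$$

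Let $C\subset p+V$ be the disc with center $p$ and radius $s+2\eta$, and let $Sx=p+zP_V(x-p)$. Then $F=\{p\}$. In coordinates centered at $p$, the iteration is

$$w_{k+1}=P_C\big(zw_k+\psi_k(q(w_k)-zw_k)\big).$$

Suppose that $s\le|w_m|\le s+\eta$. For large $k_0$ the projection is inactive during the next $n$ steps, and uniform continuity gives

$$|w_{m+n}|^2=|w_m|^2+2\psi_m\Big(\sum_{j=0}^{n-1}\varphi(z^jw_m)+o(1)\Big)>|w_m|^2.$$

Here $o(1)$ tends to zero uniformly in $m$ as $k_0\to\infty$. If instead $|w_m|>s+\eta$, then $|w_{m+n}|\ge s$ for large $k_0$, since each step changes the modulus by $O(\psi_k)$. Starting from $|w_1|=s$, we get $|w_{1+jn}|\ge s$ for all $j$. This contradicts admissibility and proves (3.16).

*The Lipschitz bound.* The mapping $q$ satisfies (3.15), and it satisfies (3.16) for circles with any center. Both properties pass to its mollifications. For a smooth mapping, (3.15) bounds the norm of the symmetric part of the derivative by $1$. Letting $s\to0$ in (3.16) gives the same bound for the skew part, which is multiplication by $\mathrm i\operatorname{Im}\lambda(0+)$. Hence the mollifications are $2$-Lipschitz, and so is $q$.

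Given $x,y$, take $p=y$ and a plane $V$ containing $x-y$ and $Qx-Qy$. Then $\|Qx-Qy\|\le2\|x-y\|$.

(b) *A periodic orbit.* Fix $g_*$ with $1<g_*<\nu_r(Q,c)$, and let $\varepsilon>0$. For every $n$ there are $p$, $R$, an orthogonal transformation $U_0$ of $\mathbb H$, and a chain $(U_0^jd_0)$ of length $n$ with gain greater than $g_*$.

Apply Dirichlet's simultaneous approximation theorem to the rotation angles of $U_0$. It gives an even integer $q\le q_0(\varepsilon,\dim\mathbb H)$ and an orthogonal $U$ with $U^q=I$ and $\|U-U_0\|\le\varepsilon/q$. If $n$ is large in terms of $q_0$ and $\varepsilon$, some subchain of length $q$ has gain at least $g_*-\varepsilon$.

Replace this subchain by the $U$-orbit of its first vector. Each entry moves by at most $2\varepsilon$, so the gain changes by $O(\varepsilon)$, uniformly in $p$ and $R$. For small $\varepsilon$ we obtain a $q$-periodic orbit, again written $d_j=U^jd_0$, whose gain $\bar g$ over one period exceeds $1$.

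*The sequence.* Take $b=p-Q(p)$, $C=\mathbb H$ and $\tilde o=p$. In the coordinates $(x-p)/R$, the mapping $Q+b$ becomes $\widehat Q(x)=(Q(p+Rx)-Q(p))/R$. In these coordinates set $S=U$.

Choose $c'\in\{0,c\}$ so that the summands of (2.1) equal

$$g_j=\langle\widehat Q(d_j)+c'(d_j-d_{j-1}),d_{j+1}\rangle.$$

Let $\{s_j\}$ be a periodic solution of $s_{j+1}=s_j+g_j-\bar g$. Put $\sigma_k=c'\psi_k$ and

$$w_k=(1+\psi_ks_k)d_k,\qquad y_k=\frac{w_{k+1}-\psi_k\widehat Q(w_k)}{1-\psi_k}-\sigma_k(w_k-w_{k-1}).$$

Then $y_k=d_{k+1}+O(\psi_k)$, and

$$\|y_k\|=1+\psi_k(s_{k+1}+1-g_k)+O(\psi_k^2)=\|w_k\|-(\bar g-1)\psi_k+O(\psi_k^2).$$

So $\|y_k\|\le\|w_k\|$ for all $k$ if $k_0$ is large.

Let $O_k$ be the plane rotation of least angle that takes $d_{k+1}$ to $y_k/\|y_k\|$, or the identity if these vectors coincide. Define

$$S_k=\frac{\|y_k\|}{\|w_k\|}\,O_kU.$$

These mappings are linear and nonexpansive, $\|S_k-U\|=O(\psi_k)$, and $S_kw_k=y_k$. Thus Algorithm 3.2 generates $\{w_k\}$, while $\|w_k\|\to1$. □

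Two special cases relate these results to the usual hypotheses.

**Corollary 3.1.** *Let $0\le\theta<1$, $c\geq0$ and $\dim\mathbb H\ge2$. The pair $(Q,c)$ is admissible for every $\theta$-contraction $Q$ if and only if*

$$\theta+\tfrac98c<1.$$

*For constant $Q$, the pair is admissible if and only if $c<8/9$.*

*Proof.* Sufficiency follows from Remark 2.1 and Theorem 3.1. For necessity, take $|z|=1$ with $\operatorname{Re}z=1/4$, so that $\operatorname{Re}(z-z^2)=9/8$. If $A=\theta zP_V$, then $\theta+9c/8\in W_c(A)$, and Theorem 3.3 applies. Constant mappings correspond to $\theta=0$. □

**Corollary 3.2.** *If $Q:\mathbb H\to\mathbb H$ is a Meir–Keeler contraction, then $(Q,0)$ is admissible.*

*Proof.* Such a mapping is nonexpansive. Suzuki [13] showed that for every $r>0$ there is $\theta_r<1$ with $\|Qx-Qy\|\le\theta_r\|x-y\|$ whenever $\|x-y\|\ge r$. Apply Remark 2.1(b) and Theorem 3.1. □

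## 4. Applications

### 4.1. Viscosity mappings with several blocks

The following test can be applied to nonlinear mappings that are not nonexpansive.

**Theorem 4.1.** *Let $\mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_m$, and suppose that the components of $Q$ satisfy*

$$\|Q_a(x)-Q_a(y)\|\le\sum_{b=1}^mL_{ab}\|x_b-y_b\|,\qquad L_{ab}\ge0.$$

*Let $\Lambda$ be the largest eigenvalue of the matrix $\big((L_{ab}+L_{ba})/2\big)$. If $\Lambda+9c/8<1$, then $(Q,c)$ is admissible.*

*Proof.* For a stationary chain of length $n$, put $t_a=\big(\sum_{j=1}^{n+1}\|(d_j)_a\|^2\big)^{1/2}$. Then $\sum_at_a^2=n+1$. The Cauchy–Schwarz inequality gives

$$\frac1R\sum_{j=1}^n\langle Q(p+Rd_j)-Q(p),d_{j+1}\rangle\le\sum_{a,b}L_{ab}t_at_b\le(n+1)\Lambda.$$

Hence $\nu_r(Q,0)\le\Lambda$. Now use Remark 2.1(c) and Theorem 3.1. □

For example, let $Q(x_1,x_2)=(Q_1(x_2),Q_2(x_1))$, where $Q_1,Q_2$ have Lipschitz constants $L_1,L_2$. The best response mapping of a two-player game has this form. The contraction hypothesis requires $\max\{L_1,L_2\}<1$, whereas Theorem 4.1 with $c=0$ requires only

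$$L_1+L_2<2.$$

Taking $L_2=0$ gives admissible mappings with any Lipschitz constant below $2$, and adding a constant preserves the hypothesis. So the constant in Theorem 3.4(a) is optimal when $\dim\mathbb H\ge2$.

### 4.2. Variational inequalities and convex minimization

For $G=N_D$, with $D$ nonempty, closed and convex, we have $T_\mu=P_D(I-\mu B)$. The set $\Phi$ then consists of the solutions of the variational inequality for $B$ on $D$.

Next, let $V_1$ be convex with $1/\kappa$-Lipschitz gradient, and let $V_2$ be proper, convex and lower semicontinuous. Then $B=\nabla V_1$ and $G=\partial V_2$ satisfy $(A_1)$, and $\Phi$ is the set of minimizers of $V_1+V_2$ [3].

In both cases, Theorems 3.1 and 4.1 apply under $(A_2)$–$(A_4)$. They extend the class of viscosity mappings in [5, Theorems 4.1 and 4.3].

## 5. Examples

**Example 5.1.** (Step sizes) Neither end of $(A_4)$ can be dropped. Let $\kappa=1$, $Q\equiv1$, $c=0$ and $\psi_k=1/(k+1)$.

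First take $\mathbb H=\mathbb R$, $B=S=I$, $G=0$, $\mu_k=2-\psi_k$ and $\tau_k=\psi_k^2$. All the hypotheses of [5, Theorem 3.1] hold, and $F=\{0\}$. For every permitted choice of inertia,

$$w_{k+1}-\tfrac13=(1-\psi_k)^3\big(w_k-\tfrac13\big)+O(\psi_k^2).$$

Hence $w_k\to1/3\notin F$.

For the other end we adapt [12, Example 5.2]. Take $\mathbb H=\mathbb C$, $B=0$, $Gw=\mathrm iw$, $Sw=\operatorname{Re}w$, $\mu_k=\sqrt{\psi_k}$ and $\sigma_k=0$. Again $F=\{0\}$. The numbers $u_k$ are real, and

$$u_{k+1}=\psi_{k+1}+(1-\psi_{k+1})\frac{1-\psi_k}{(1+\psi_k)^2}\,u_k.$$

The coefficient of $u_k$ is $1-4\psi_k+O(\psi_k^2)$. Hence $u_k\to1/4$, and also $w_k\to1/4\notin F$.

**Example 5.2.** (Testing the derivative is not enough) The affine criterion cannot simply be applied to the derivatives of a nonlinear mapping. In $\mathbb H=\mathbb C$, let $z=e^{2\pi\mathrm i/3}$ and

$$Q(w)=z\Big(\frac34w+\frac14\frac{\bar w^2}{|w|}\Big),\qquad Q(0)=0.$$

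This mapping is Lipschitz. At $w\ne0$ its derivative is $h\mapsto\lambda h+\beta\bar h$, with $|\lambda-\frac34z|=\frac18$ and $|\beta|=\frac38$. Therefore

$$\max W_0(DQ(w))=\max\{|\lambda|,\ |\operatorname{Re}\lambda|+|\beta|\}\le\tfrac78.$$

However, $Q(w)=zw$ at the cube roots of unity. With $B=G=0$, $Sw=zw$ and $\sigma_k=0$, Algorithm 3.1 generates the divergent sequence $w_k=z^k$, whatever the weights are.

## 6. Conclusions

Under $(A_1)$–$(A_4)$, the contraction hypothesis in the inertial viscosity forward-backward algorithm can be replaced by a bound on the mean gain of a Lipschitz mapping along isometric orbits. For affine mappings in finite dimensions, this bound characterizes admissibility. In dimension at least two, it gives the exact range $\theta+9c/8<1$ for unsafeguarded inertia over all $\theta$-contractions, and it reaches every Lipschitz constant below the barrier $2$ of Theorem 3.4(a).

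Two questions are not settled here. The first concerns affine mappings in infinite dimensions for which $\sup W_c(A)=1$ is not attained. The second is an exact description of the admissible nonlinear mappings when $S$ is held fixed, since Theorem 3.4(b) uses approximations $S_k$.
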